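\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{\bf On a short proof of the limit theory for buffered double autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Liu (2018) obtained the limit distribution of the Gaussian quasi-maximum likelihood estimator of the buffered double autoregressive model. The estimated boundaries are $n$-consistent, and their scaled errors converge to the smallest minimizers of two compound Poisson processes. The estimated coefficients are asymptotically normal, and the three limits are independent. This paper gives a short, self-contained proof. It assumes a stationary ergodic series, innovations with a positive continuous density and a finite fourth moment, a compact parameter space with positive volatility coefficients, an interior true value, and a discontinuity at both boundaries. Ties are resolved by taking the smallest boundaries. The $V$-uniform ergodicity and the moment conditions on the observations in the original statement are not needed. The proof uses no mixing inequality, no blocking and no Skorohod space.
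\end{abstract}
{\it Some key words:} Buffered threshold model; Compound Poisson process; Double autoregressive model.

\section{Introduction}
A thermostat turns the heating on below one temperature and off above a higher one. In between, it keeps doing what it did before. Anyone who infers the two settings from a record meets a particular difficulty: a slightly wrong guess misjudges a single reading, but the error persists until the temperature leaves the intermediate zone. The buffered models of Li, Guan, Li and Yu (2015) switch regimes in this way, and Liu (2018) combined them with the double autoregression of Ling (2004, 2007). The main result of Liu (2018) is the limit distribution of the quasi-maximum likelihood estimator (QMLE). It consists of Theorems 3 and 4 of that paper, which rest on the consistency in its Theorem 2.

Liu's proof follows the route opened by Chan (1993) and developed by Li and Ling (2012), Li, Ling and Li (2013), Li, Guan, Li and Yu (2015), Li, Ling and Zako\"ian (2015) and Li, Ling and Zhang (2016). It refers to these papers for its main steps, and assumes $V$-uniform ergodicity and $Ey_t^4<\infty$. The rate comes from three uniform ratio bounds for a two-parameter family of events. The limit law requires a second expansion of the criterion, weak convergence in $\mathbb D(\mathbb R^2)$, and the argmin theorem of Seijo and Sen (2011). Normality and independence require further arguments. Yang and Ling (2017) obtain results of the same type for another estimator, with heavy tails but no buffer.

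For ordinary threshold autoregressions there are other routes to the compound Poisson limit. Chigansky and Kutoyants (2013) use blocks, and Chigansky and Klebaner (2012) give a short argument with characteristic functions. Both use mixing. The latter also requires adapted summands, whereas the cost of a misjudged reading in a buffered model depends on an unbounded stretch of the future.

The present proof replaces mixing by two one-step bounds. Whatever the past, the next observation has a bounded density on the search interval, and it falls outside that interval with probability bounded away from zero. So observations near a boundary are rare, and the errors they cause end quickly and seldom overlap. A first-moment bound on the overlaps gives one expansion of the criterion, which serves for both the rate and the limit law. The rate then follows from a law of large numbers in one parameter. Finally, one telescoping product gives the Gaussian limit, both Poisson limits and their independence.

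Several ingredients are borrowed. That the volatility of a double autoregression keeps the regressors bounded is the observation of Ling (2004, 2007). The recursion \eqref{rec} and the sums \eqref{xi} come from Li, Guan, Li and Yu (2015) and Liu (2018). Consistency is proved by the argument of Wald (1949). Lemma \ref{lln} combines a grid with monotonicity, as Chan (1993) does, using the squares of Rajchman's (1932) strong law. Dividing by conditional characteristic functions is classical for adapted arrays; see Jakubowski (1986), and Durrett and Resnick (1978) for related Poisson limits. The contribution here is to show that the two one-step bounds let these devices handle costs that depend on the future, and that nothing more is needed.

Section 2 recalls the model and Section 3 states the results. All proofs are in the Appendix. Liu's criteria for ergodicity and for order selection are separate results and are not treated.

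\section{Buffered double autoregressive models}
Put $Y_{t-1}=(1,y_{t-1},\dots,y_{t-p})'$ and $X_{t-1}=(1,y_{t-1}^2,\dots,y_{t-p}^2)'$. The BDAR($p$) model is
\begin{equation}\label{model}
y_t=\begin{cases}
\phi_1'Y_{t-1}+\varepsilon_t\sqrt{\alpha_1'X_{t-1}},&R_t=1,\\
\phi_2'Y_{t-1}+\varepsilon_t\sqrt{\alpha_2'X_{t-1}},&R_t=0,
\end{cases}
\qquad
R_t=\begin{cases}1,&y_{t-d}\le r_L,\\0,&y_{t-d}>r_U,\\R_{t-1},&\text{otherwise.}\end{cases}
\end{equation}
Write $\lambda_i=(\phi_i',\alpha_i')'$, $\lambda=(\lambda_1',\lambda_2')'$, $r=(r_L,r_U)$ and $\theta=(\lambda,r,d)$. A subscript $0$ marks true values, and $\mu_t,h_t$ are the true conditional mean and variance.

Throughout, $\{(y_t,R_t)\}$ is a strictly stationary and ergodic solution at $\theta_0$. The $\varepsilon_t$ are i.i.d., and $\varepsilon_t$ is independent of $\F_{t-1}$, where $\F_t=\sigma(y_s,R_s:s\le t)$.

\section{The QML estimator of the BDAR($p$) model}
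\subsection{Estimation procedure}
Let $\Theta=\Lambda\times\{a\le r_L\le r_U\le b\}\times\{1,\dots,d_{\max}\}$ contain $\theta_0$. Let $R_t(r,d)$ be the indicator obtained by applying the rule in \eqref{model} to $\{y_t\}$ with candidate values $(r,d)$. Define
\[
\ell_t(\lambda_i)=\log(\alpha_i'X_{t-1})+\frac{(y_t-\phi_i'Y_{t-1})^2}{\alpha_i'X_{t-1}},\qquad
l_t(\theta)=R_t(r,d)\ell_t(\lambda_1)+\{1-R_t(r,d)\}\ell_t(\lambda_2),
\]
and $L_n(\theta)=\sum_{t=1}^n l_t(\theta)$. The observable versions $\tilde R_t(r,d)$ and $\tilde L_n(\theta)$ start the rule from $\tilde R_0=1$.

The QMLE $\hat\theta_n=(\hat\lambda_n,\hat r,\hat d)$ minimizes $\tilde L_n$ over $\Theta$. As $\tilde L_n$ is a step function of $r$, we choose among the minimizers the smallest $r_L$ and then the smallest $r_U$. Only Theorem \ref{t3} uses this convention. We write $\hat\lambda_n(r)$ for a minimizer with $r$ fixed and $d=d_0$.

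\subsection{Asymptotic results}
\noindent\textbf{Assumption 1} $\varepsilon_t$ has mean zero, variance one and a positive continuous density $f$ on $\mathbb R$.

\smallskip\noindent\textbf{Assumption 2} $\Lambda$ is compact, all entries of $\alpha_1$ and $\alpha_2$ are positive on $\Lambda$, and $\lambda_{10}\ne\lambda_{20}$.

\begin{thm}\label{t1}
Under Assumptions 1 and 2, $\hat\theta_n\to\theta_0$ almost surely.
\end{thm}

In particular $\hat d=d_0$ eventually. Except in the proof of Theorem \ref{t1}, we therefore write $d$ for $d_0$ and drop it from the arguments.

\smallskip\noindent\textbf{Assumption 3} $\kappa_4=E\varepsilon_t^4<\infty$.

\smallskip\noindent\textbf{Assumption 4} For $k=L,U$, the polynomial $\{(\phi_{10}-\phi_{20})'Y_{t-1}\}^2+\{(\alpha_{10}-\alpha_{20})'X_{t-1}\}^2$ does not vanish identically when $y_{t-d}$ is set equal to $r_{0k}$.

\smallskip
Call $\theta_0$ \emph{interior} if $\lambda_0$ is interior to $\Lambda$ and $a<r_{0L}<r_{0U}<b$. With $R_{1t}=R_t$, $R_{2t}=1-R_t$ and $\kappa_3=E\varepsilon_t^3$, put
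\[
A_i=E\frac{R_{it}Y_{t-1}Y_{t-1}'}{h_t},\qquad
B_i=E\frac{R_{it}X_{t-1}X_{t-1}'}{h_t^2},\qquad
D_i=E\frac{R_{it}Y_{t-1}X_{t-1}'}{h_t^{3/2}},
\]
\[
\Omega=\operatorname{diag}(A_1,\tfrac12B_1,A_2,\tfrac12B_2),\qquad
\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2),\qquad
\Sigma_i=\begin{pmatrix}A_i&\frac{\kappa_3}2D_i\\ \frac{\kappa_3}2D_i'&\frac{\kappa_4-1}4B_i\end{pmatrix}.
\]
We use $|\cdot|$ for the maximum norm.

\begin{thm}\label{t2}
Let Assumptions 1 to 4 hold and let $\theta_0$ be interior. Then

(i) $n(\hat r-r_0)=O_p(1)$;

(ii) $\sqrt n\sup_{n|r-r_0|\le K}|\hat\lambda_n(r)-\hat\lambda_n(r_0)|=o_p(1)$ for each $K<\infty$, and
\[\sqrt n(\hat\lambda_n-\lambda_0)=\sqrt n\{\hat\lambda_n(r_0)-\lambda_0\}+o_p(1)\Rightarrow N(0,\Omega^{-1}\Sigma\Omega^{-1}).\]
\end{thm}

To describe the limit of $\hat r$, let $k_s=L$ if $R_{s+d-1}=0$ and $k_s=U$ otherwise. Thus $k_s$ is $\F_{s-1}$-measurable and names the boundary against which $y_s$ is judged: $R_{s+d}=1(y_s\le r_{0k_s})$. Let $\nu_s\ge0$ be the length of the initial run of $y_{s+1},y_{s+2},\dots$ in the buffer zone $\mathcal B=(r_{0L},r_{0U}]$, and put $\tau_s=s+d+\nu_s$. Misjudging $y_s$ assigns the wrong regime to the times $s+d,\dots,\tau_s$, at the cost
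\begin{equation}\label{xi}
\xi_s=\sum_{t=s+d}^{\tau_s}\zeta_t,\qquad \zeta_t=(1-2R_t)\{\ell_t(\lambda_{10})-\ell_t(\lambda_{20})\}.
\end{equation}
Let $F_{1,k}$ and $F_{2,k}$ be the weak limits, as $\delta\downarrow0$, of the law of $\xi_s1(k_s=k)$ given $y_s\in(r_{0k},r_{0k}+\delta]$ and given $y_s\in(r_{0k}-\delta,r_{0k}]$, respectively. Let $\pi$ be the continuous density of $y_s$. Let $\varphi_k$ be the right-continuous two-sided compound Poisson process with $\varphi_k(0)=0$ and rate $\pi(r_{0k})$ that accumulates jumps with law $F_{1,k}$ going right and $F_{2,k}$ going left. Its smallest minimizer is $M_-^{(k)}$. The Appendix shows that these objects exist.

\begin{thm}\label{t3}
Under the conditions of Theorem \ref{t2},
\[
\bigl(n(\hat r_L-r_{0L}),\ n(\hat r_U-r_{0U}),\ \sqrt n(\hat\lambda_n-\lambda_0)\bigr)\Rightarrow
\bigl(M_-^{(L)},\ M_-^{(U)},\ N(0,\Omega^{-1}\Sigma\Omega^{-1})\bigr),
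\]
and the three components of the limit are independent.
\end{thm}

Theorems \ref{t1} to \ref{t3} give Theorems 2 to 4 of Liu (2018), whose hypotheses imply ours. In Liu's notation, $\xi_s$ is $\xi_{1,s+d}$ when $R_{s+d}=0$ and $\xi_{2,s+d}$ when $R_{s+d}=1$, and $F_{i,k}$ is $F_{i,k}(\cdot\mid r_{0k})$. Besides the rule for ties, two points implicit there have been made explicit. First, conditioning on $y_s=r_{0k}$ is read as a one-sided limit, because the dynamics change at that point. Second, Liu's Theorem 4 inherits interiority from Theorem 3, on which its proof rests. That condition cannot simply be omitted: $M_-^{(L)}>M_-^{(U)}$ has positive probability, which would contradict $\hat r_L\le\hat r_U$ if $r_{0L}=r_{0U}$.

\section{Appendix}
\subsection{Basic bounds}
The constants $C<\infty$ and $\rho\in(0,1)$ are nonrandom and may increase from line to line. Enclose $\Lambda$ in a compact box on which the entries of the $\alpha_i$ remain positive. On this box, $\alpha_i'X_{t-1}$ lies between two positive multiples of $1+y_{t-1}^2+\dots+y_{t-p}^2$. Hence $Y_{t-1}/\sqrt{\alpha_i'X_{t-1}}$ and $X_{t-1}/(\alpha_i'X_{t-1})$ are bounded. So are $v$, $1/v$ and $e$, where $v=h_t/(\alpha_i'X_{t-1})$ and $e=(\mu_t-\phi_i'Y_{t-1})/\sqrt{\alpha_i'X_{t-1}}$. Now
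\begin{equation}\label{loss}
\ell_t(\lambda_i)-l_t(\theta_0)=(v-1-\log v+e^2)+2e\sqrt v\,\varepsilon_t+(v-1)(\varepsilon_t^2-1).
\end{equation}
This difference and its first three derivatives in $\lambda_i$ are therefore bounded by $C(1+\varepsilon_t^2)$. Given $\F_{t-1}$, the difference is zero if $(v,e)=(1,0)$. Otherwise it is a nonconstant polynomial in $\varepsilon_t$ with positive mean.

The conditional density of $y_t$ is $q_t(x)=h_t^{-1/2}f\{(x-\mu_t)/\sqrt{h_t}\}$, and the argument of $f$ is bounded for $x\in[a,b]$. Since $f$ is positive and continuous, whatever the past,
\begin{equation}\label{step}
\sup_{[a,b]}q_t\le C,\qquad \Pr(y_t\in[a,b]\mid\F_{t-1})\le\rho,\qquad |\varepsilon_t|\le C\ \text{ if }y_t\in[a,b].
\end{equation}
In particular $\pi=Eq_t$ is continuous and positive. As $q_t>0$, the law of any finite stretch of $\{y_t\}$ is equivalent to Lebesgue measure.

\subsection{Proof of Theorem 1}
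An observation outside $[a,b]$ resets the indicator for every $r$. By \eqref{step}, such observations occur infinitely often in both time directions. So $R_t(r,d)$ is well defined and depends on finitely many observations, and $l_t$ is almost surely continuous at each fixed $\theta$. Also, $\tilde L_n-L_n$ and its $\lambda$-gradient are bounded, uniformly in $n$ and $\theta$, by a finite random variable.

By \eqref{loss}, $E\{l_t(\theta)-l_t(\theta_0)\}\ge0$. Suppose equality holds. Distinct coefficient vectors give the same mean and variance only on a Lebesgue-null set of regressors, so $\theta$ and $\theta_0$ almost surely use the same coefficient vector at time $t$. We test this on events of positive probability. Taking $y_{t-d}$ and $y_{t-d_0}$ both below $a$, and then both above $b$, gives $\lambda=\lambda_0$. Hence $R_t(r,d)=R_t$ almost surely. Taking $y_{t-d}<a$ and $y_{t-d_0}>b$ excludes $d\ne d_0$. Taking $y_{t-d-1}>b$ and $y_{t-d}$ between $r_L$ and $r_{0L}$ excludes $r_L\ne r_{0L}$. Taking $y_{t-d-1}<a$ and $y_{t-d}$ between $r_U$ and $r_{0U}$ excludes $r_U\ne r_{0U}$.

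By dominated convergence, each $\theta\ne\theta_0$ thus has a neighbourhood over which the infimum of $l_t(\cdot)-l_t(\theta_0)$ has positive mean. A finite cover and the ergodic theorem give, for each $\delta>0$,
\begin{equation}\label{wald}
\liminf_{n\to\infty}\ \inf_{|\theta-\theta_0|\ge\delta}n^{-1}\{\tilde L_n(\theta)-\tilde L_n(\theta_0)\}>0\quad\text{almost surely.}
\end{equation}
The theorem follows.\qed

\subsection{Four lemmas}
From now on the conditions of Theorem \ref{t2} hold. Sums $\sum_s$ run over $1-d\le s\le n-d$. Let $W(\delta)$ be the set of points within $\delta$ of $r_{0L}$ or $r_{0U}$, with $\delta$ always so small that $W(\delta)\subset[a,b]$. Choose $C_0\ge1$ so that $C_0(1+\varepsilon_t^2)$ bounds both the modulus of $\ell_t(\lambda_1)-\ell_t(\lambda_2)$ and its Lipschitz constant in $\lambda$. Put
\[\Xi_s=C_0\sum_{t=s+d}^{\tau_s}(1+\varepsilon_t^2)\ \ge\ \max(1,|\xi_s|).\]
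As $d\ge1$, $\tau_s$ is a stopping time at which $\xi_s$ and $\Xi_s$ are known.

A \emph{side} is a pair $(k,\pm)$ with $k\in\{L,U\}$. The following notation refers to a given side. Let $I_s(\delta)$ be the indicator that $k_s=k$ and that $y_s-r_{0k}$ lies in $(0,\delta]$ for $+$, or in $(-\delta,0]$ for $-$. Put $w_s=q_s(r_{0k})1(k_s=k)$. The \emph{restarted path} keeps the past before $s$ and has $y_s=r_{0k}$, with $R_{s+d}=0$ for $+$ and $R_{s+d}=1$ for $-$. Otherwise it follows \eqref{model} with the same later innovations. Quantities computed on it carry a star.

\begin{lemma}\label{marks}
(i) $E\{\Xi_s^21(\tau_s\ge t)\mid\F_s\}\le C\rho^{t-s}$ for $t\ge s$, whatever the path up to time $s$.

(ii) Let $\psi$ be continuous with at most linear growth. On $\{k_s=k\}$, the expectation $E\{\psi(\xi_s,\Xi_s)\mid\F_{s-1},y_s=x\}$, computed from \eqref{model}, converges boundedly to $E\{\psi(\xi_s^*,\Xi_s^*)\mid\F_{s-1}\}$ as $x\to r_{0k}$ from the given side.

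(iii) The law of $\xi_s^*$ has no atoms, and $E(w_s\xi_s^*)>0$.
\end{lemma}

\begin{proof}
(i) On $\{\nu_s=j\}$, \eqref{step} gives $\Xi_s\le C(1+j+\varepsilon_{s+j+1}^2+\dots+\varepsilon_{s+j+d}^2)$. These innovations are independent of $\F_{s+j}$, which contains $\{\nu_s\ge j\}$, and $\Pr(\nu_s\ge j\mid\F_s)\le\rho^j$. So $E\{\Xi_s^21(\nu_s=j)\mid\F_s\}\le C(1+j)^2\rho^j$. Sum over $j\ge t-s-d$.

(ii) Almost surely, the restarted path leaves $\mathcal B$ after time $s$, and none of its values after time $s$ equals $r_{0L}$ or $r_{0U}$. Run the path with $y_s=x$ on the same innovations. By induction on time, each of its values converges to the starred one, and each of its regimes eventually equals the starred one. So $(\xi_s,\Xi_s)\to(\xi_s^*,\Xi_s^*)$. Part (i) gives boundedness and uniform integrability.

(iii) On the restarted path, the regressors at time $s+d$ other than $y_s$ have a joint density. By Assumption 4 and \eqref{loss}, $\zeta_{s+d}^*$ is almost surely, given the past, a nonconstant polynomial in $\varepsilon_{s+d}$ with positive mean. Each later $\zeta_t^*$ is, given the past, either zero or such a polynomial in $\varepsilon_t$. By induction, every partial sum $\zeta^*_{s+d}+\dots+\zeta^*_{s+d+j}$ is atomless. So is $\xi_s^*$, which always equals one of them. Since $\{\nu_s^*\ge j\}\in\F_{s+d+j-1}$, we also get $E(\xi_s^*\mid\F_{s-1})>0$. Finally, $\Pr(w_s>0)=\Pr(k_s=k)>0$.
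\end{proof}

Integrating (ii) against $q_s(x)$ shows that, boundedly as $\delta\downarrow0$,
\begin{equation}\label{local}
\delta^{-1}E\{\psi(\xi_s,\Xi_s)I_s(\delta)\mid\F_{s-1}\}\to w_sE\{\psi(\xi_s^*,\Xi_s^*)\mid\F_{s-1}\}.
\end{equation}
So $F_{1,k}$ and $F_{2,k}$ exist. Away from zero, $\pi(r_{0k})F_{1,k}$ and $\pi(r_{0k})F_{2,k}$ equal $G_{k,+}$ and $G_{k,-}$, where $G_{k,\pm}(\cdot)=E\{w_s1(\xi_s^*\in\cdot)\}$. Let $N$ be the Poisson process of points $(k,z,\xi)$ whose intensity $\Gamma$ is $dz\,G_{k,\pm}(d\xi)$ on $\pm z>0$. Jumps of size zero have no effect, so $\varphi_k(z)$ can be realized as the sum of the marks $\xi$ of the points with label $k$ and position between $0$ and $z$. Then $\varphi_L$ and $\varphi_U$ are independent. By (iii), $\varphi_k(z)\to\infty$ as $|z|\to\infty$, and $\varphi_k$ takes distinct values on the intervals between its points. Thus $M_-^{(k)}$ is well defined.

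In the next two lemmas, $\delta_n\to0$ is any sequence with $\delta_n\ge1/n$.

\begin{lemma}\label{lln}
For each side and for $m_s=\xi_s$ or $\Xi_s$, uniformly in $0\le x\le n\delta_n$,
\[\sum_sm_sI_s(x/n)=\{E(w_0m_0^*)+o_p(1)\}x+O_p(1)(1+x)^{4/5}.\]
\end{lemma}

\begin{proof}
It suffices to treat the nonnegative marks $m_s=\Xi_s$ and $m_s=\Xi_s+\xi_s$. Put $T_s=m_sI_s(\delta)$ and $V_s=T_s-E(T_s\mid\F_{s-1})$. The supremum over $\delta\le4\delta_n$ of the error in \eqref{local} is stationary in $s$, and its mean tends to zero. By the ergodic theorem, uniformly in $\delta\le4\delta_n$,
\[\sum_sE(T_s\mid\F_{s-1})=\{E(w_0m_0^*)+o_p(1)\}n\delta.\]
For $s<t$, the variable $V_s-T_s1(\tau_s\ge t)$ is $\F_{t-1}$-measurable, and hence orthogonal to $V_t$. The Cauchy--Schwarz inequality, \eqref{step} and Lemma \ref{marks}(i) give $EV_t^2\le C\delta$ and
\[|EV_sV_t|=|E\{T_s1(\tau_s\ge t)V_t\}|\le C\delta\rho^{(t-s)/2}.\]
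So $V(x)=\sum_sV_s$, evaluated at $\delta=x/n$, satisfies $EV(x)^2\le Cx$. Therefore
\[E\sum_{1\le j\le2\sqrt{n\delta_n}}j^{-16/5}V(j^2)^2\le C\sum_{j\ge1}j^{-6/5}<\infty,\]
and $|V(j^2)|\le O_p(1)j^{8/5}$ uniformly in these $j$. This proves the claim at the squares $x=j^2\le4n\delta_n$. The sum is monotone in $x$, and the neighbouring squares lie within $2\sqrt x+1$ of $x$, so the claim holds for all $x$.
\end{proof}

Let $N_n$ be the point process with points $(k_s,\,n(y_s-r_{0k_s}),\,\xi_s)$, $1-d\le s\le n-d$. Define $\varphi_{n,k}$ from $N_n$ as $\varphi_k$ was defined from $N$. That is, $\varphi_{n,k}(\pm x)=\sum_s\xi_sI_s(x/n)$ on the side $(k,\pm)$. For $z=(z_L,z_U)$ put $\varphi_n(z)=\varphi_{n,L}(z_L)+\varphi_{n,U}(z_U)$. The positions with label $k$ cut the $z_k$-axis into left-closed intervals. Their products cut $[-K,K]^2$ into \emph{cells}, on which $\varphi_n$ is constant.

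Overlaps are controlled by one event. For $s\ge1-d$, let $H_s(\delta)$ be the event that $\tau_{s'}\ge s$ for some $s'<s$ with $y_{s'}\in W(\delta)$, or for $s'=-d$. The last case accounts for the initial value $\tilde R_0$. By \eqref{step} and Lemma \ref{marks}(i),
\begin{equation}\label{open}
H_s(\delta)\in\F_{s-1},\qquad \Pr\{H_s(\delta)\}\le C(\delta+\rho^s).
\end{equation}

\begin{lemma}\label{exp}
Uniformly in $|\lambda-\lambda_0|\le\delta_n$ and $|z|\le n\delta_n$,
\[\tilde L_n(\lambda,r_0+z/n)-\tilde L_n(\lambda,r_0)=\varphi_n(z)+o_p(1)(1+|z|).\]
For fixed $K$, with probability tending to one, $\tilde L_n(\lambda,r_0+z/n)$ is constant in $z$ on each cell of $[-K,K]^2$, for all $\lambda$.
\end{lemma}

\begin{proof}
Let $r=r_0+z/n$ and $\Delta_t=\tilde R_t(r)-R_t$, and define $\tilde k_s$ from $\tilde R_{s+d-1}(r)$ as $k_s$ is defined from $R_{s+d-1}$. Since $\tilde R_{s+d}(r)=1(y_s\le r_{\tilde k_s})$,
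\begin{equation}\label{rec}
\Delta_{s+d}=\Delta_{s+d-1}1(y_s\in\mathcal B)+J_s,\qquad J_s=1(y_s\le r_{\tilde k_s})-1(y_s\le r_{0\tilde k_s}).
\end{equation}
For $0\le t\le n$ the solution is
\begin{equation}\label{sol}
\Delta_t=(1-R_0)1(t\le\tau_{-d})+\sum_sJ_s1(s+d\le t\le\tau_s).
\end{equation}
The first term does not depend on $r$, and all $J_s$ vanish at $r=r_0$. This gives the exact identity
\begin{equation}\label{exact}
\tilde L_n(\lambda,r)-\tilde L_n(\lambda,r_0)=\sum_sJ_s\sum_{t=s+d}^{\min(\tau_s,n)}\{\ell_t(\lambda_1)-\ell_t(\lambda_2)\}.
\end{equation}

Let $|z|\le n\delta$. Only times with $y_s\in W(\delta)$ contribute to \eqref{exact} or to $\varphi_n(z)$. Call such a time \emph{bad} if $H_s(\delta)$ occurs or $\tau_s>n$, and \emph{good} otherwise. For good $s$, \eqref{sol} gives $\Delta_{s+d-1}=0$, so $\tilde k_s=k_s$. Then $J_s=1-2R_{s+d}$ if $s$ is counted in $\varphi_n(z)$, and $J_s=0$ if not. As $R_t$ is constant for $s+d\le t\le\tau_s$, a counted good term of \eqref{exact} is within $|\lambda-\lambda_0|\Xi_s$ of $\xi_s$.

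Let $Z(\delta)$ be the sum of $\Xi_s$ over the bad times; it is nondecreasing in $\delta$. The error in the expansion is at most
\[\delta_n\sum_{\text{sides}}\sum_s\Xi_sI_s(|z|/n)+2Z(|z|/n).\]
The first term is $o_p(1)(1+|z|)$ by Lemma \ref{lln}. For the second, \eqref{step}, \eqref{open} and Lemma \ref{marks}(i) give
\[EZ(\delta)\le C\delta\sum_s(\delta+\rho^s+\rho^{n-s})\le C(n\delta^2+\delta).\]
Consequently
\[E\sup_{0\le x\le n\delta_n}\frac{Z(x/n)}{1+x}\le2\sum_{j\ge0:\,2^j\le2n\delta_n}2^{-j}EZ(2^j/n)\le C\delta_n\to0.\]

Finally, as $\Xi_s\ge1$, a bad time exists for $\delta=K/n$ with probability at most $EZ(K/n)\to0$. If there is none, every $J_s$ is constant on each cell, and so is \eqref{exact}.
\end{proof}

Let $\dot l_t$ be the $\lambda$-gradient of $l_t$ at $\theta_0$, and $S_n=n^{-1/2}\sum_{t=1}^n\dot l_t$. The $i$th block of $\dot l_t$ is
\[R_{it}\bigl(-2\varepsilon_tY_{t-1}'/\sqrt{h_t},\ (1-\varepsilon_t^2)X_{t-1}'/h_t\bigr)'.\]
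So $\dot l_t$ is a martingale difference with covariance $4\Sigma$. Differentiating again shows that the Hessian has mean $2\Omega$. This matrix is positive definite, since the regressors have a density and both regimes have positive probability.

We regard $N_n$ and $N$ as point processes on $\{L,U\}\times\mathbb R\times[-\infty,\infty]$, with the vague topology, and write $N(g)=\int g\,dN$. Two textbook facts are used.
\begin{itemize}
\item[(P1)] $N_n\Rightarrow N$ if $N_n(g)\Rightarrow N(g)$ for every continuous $g$ of compact support (Kallenberg, 2002, Theorem 16.16).
\item[(P2)] If point measures converge vaguely and the limit has no point on the boundary of a compact set, then their points in that set eventually agree in number with those of the limit and, suitably numbered, converge to them (Resnick, 1987, Proposition 3.13).
\end{itemize}

\begin{lemma}\label{joint}
$(S_n,N_n)\Rightarrow(S,N)$, where $S$ is centred normal with covariance $4\Sigma$ and is independent of $N$.
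\end{lemma}

\begin{proof}
Fix a vector $u$ and a continuous real $g$ supported in $|z|\le K$. It suffices to prove
\begin{equation}\label{cf}
Ee^{\ii u'S_n+\ii N_n(g)}\to e^\gamma,\qquad\gamma=-2u'\Sigma u+\int(e^{\ii g}-1)\,d\Gamma.
\end{equation}
Indeed, both marginals then converge, by (P1), so the pair is tight, and \eqref{cf} identifies every limit point. Put
\[\eta_s=n^{-1/2}u'\dot l_s,\qquad g_s=g(k_s,n(y_s-r_{0k_s}),\xi_s),\qquad c_s=E(e^{\ii(\eta_s+g_s)}-1\mid\F_{s-1}).\]
Split $e^{\ii(\eta_s+g_s)}-1$ into $e^{\ii\eta_s}-1$ and $e^{\ii\eta_s}(e^{\ii g_s}-1)$. To the first part apply Taylor's formula, using $E(\eta_s\mid\F_{s-1})=0$ and $|\eta_s|\le Cn^{-1/2}(1+\varepsilon_s^2)$. The second part vanishes unless $y_s\in W(K/n)$, and then $e^{\ii\eta_s}=1+O(n^{-1/2})$ by \eqref{step}. To it apply Lemma \ref{marks}(ii) with $x=r_{0k}+z/n$. We find that, boundedly,
\[
nc_s\to-\tfrac12E\{(u'\dot l_s)^2\mid\F_{s-1}\}+\sum_{(k,\pm)}w_s\int_{\pm z>0}E(e^{\ii g(k,z,\xi_s^*)}-1\mid\F_{s-1})\,dz.
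\]
The two sides are jointly stationary in $s$, and the right side has mean $\gamma$. By the ergodic theorem, $\sum_sc_s\to\gamma$ in probability. As $|c_s|\le C/n$, it follows that $\prod_s(1+c_s)\to e^\gamma$ in $L^1$.

Now put $\Pi_t=\prod_{s=1-d}^te^{\ii(\eta_s+g_s)}/(1+c_s)$, with $\Pi_{-d}=1$. For large $n$ we have $|\Pi_t|\le C$ for all $t\le n-d$. Moreover $\Pi_t-\Pi_{t-1}=\Pi_{t-1}V_t$, where now
\[V_t=\frac{e^{\ii(\eta_t+g_t)}-1-c_t}{1+c_t},\qquad E(V_t\mid\F_{t-1})=0,\qquad E(|V_t|\mid\F_{t-1})\le Cn^{-1/2}.\]
Outside $H_t=H_t(K/n)$, every $s<t$ with $y_s\in W(K/n)$ has $\tau_s<t$. So $\Pi_{t-1}1(H_t^c)$ is $\F_{t-1}$-measurable, and \eqref{open} gives
\[|E\Pi_{n-d}-1|=\Bigl|\sum_{t=1-d}^{n-d}E\{\Pi_{t-1}V_t1(H_t)\}\Bigr|\le Cn^{-1/2}\sum_{t=1-d}^{n-d}\Pr(H_t)\le Cn^{-1/2}.\]
Hence $Ee^{\ii\sum_s(\eta_s+g_s)}=E\{\Pi_{n-d}\prod_s(1+c_s)\}\to e^\gamma$. Since $\sum_s\eta_s=u'S_n+o_p(1)$, this is \eqref{cf}.
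\end{proof}

\subsection{Proof of Theorem 2}
(i) By Theorem \ref{t1}, we can choose $\delta_n$ so that $\Pr(|\hat\theta_n-\theta_0|\le\delta_n)\to1$. Let $\hat z=n(\hat r-r_0)$, and let $c>0$ be the least of the four numbers $E(w_0\xi_0^*)$. On that event, Lemmas \ref{lln} and \ref{exp} give
\[0\ge\tilde L_n(\hat\lambda_n,\hat r)-\tilde L_n(\hat\lambda_n,r_0)\ge\{c-o_p(1)\}|\hat z|-O_p(1)(1+|\hat z|)^{4/5}.\]
Therefore $\hat z=O_p(1)$.

(ii) All statements here are uniform in $n|r-r_0|\le K$. For every $\lambda$, the difference \eqref{exact} and its $\lambda$-gradient are bounded by $\sum_s\Xi_s1\{y_s\in W(K/n)\}$, which has bounded mean. So $\tilde L_n(\lambda,r)-L_n(\lambda,r_0)$ and its gradient are $O_p(1)$, uniformly in $\lambda$. In particular,
\[\tilde L_n(\hat\lambda_n(r),r)\le\tilde L_n(\lambda_0,r)\le\tilde L_n(\theta_0)+O_p(1),\]
and \eqref{wald} gives $\hat\lambda_n(r)\to\lambda_0$ in probability. With probability tending to one, $\hat\lambda_n(r)$ is thus interior and the gradient of $\tilde L_n(\cdot,r)$ vanishes there. Taylor's formula for the gradient of $L_n(\cdot,r_0)$, the bound on third derivatives and the ergodic theorem yield
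\[O_p(1)=\sqrt nS_n+n\{2\Omega+o_p(1)\}\{\hat\lambda_n(r)-\lambda_0\}.\]
That is,
\begin{equation}\label{lin}
\sup_{n|r-r_0|\le K}\bigl|\sqrt n\{\hat\lambda_n(r)-\lambda_0\}+(2\Omega)^{-1}S_n\bigr|=o_p(1).
\end{equation}
Together with (i) and Lemma \ref{joint}, this proves (ii).\qed

\subsection{Proof of Theorem 3}
Fix $K$, and for $z\in[-K,K]^2$ put
\[Q_n(z)=\min_\lambda\tilde L_n(\lambda,r_0+z/n)-\min_\lambda\tilde L_n(\lambda,r_0).\]
By \eqref{lin}, with probability tending to one, all these minima are attained within $\delta_n=n^{-1/3}$ of $\lambda_0$. So Lemma \ref{exp} shows that $\sup|Q_n-\varphi_n|=o_p(1)$, and that $Q_n$ is constant on cells with probability tending to one.

Almost surely, the points of $N$ have finite marks and distinct positions, none equal to $0$ or $\pm K$. Also $\varphi_L(z_L)+\varphi_U(z_U)$ has a unique best cell in $[-K,K]^2$; call its lower left corner $M^K$. By Lemma \ref{joint}, (P2) and the continuous mapping theorem, the lower left corner $z_n^K$ of the best cell for $\varphi_n$ satisfies $(z_n^K,S_n)\Rightarrow(M^K,S)$. For the same reason, the gap between the best and second best cell values of $\varphi_n$ converges in law to a positive variable; the gap is infinite if there is only one cell. Hence $Q_n$ and $\varphi_n$ have the same unique best cell with probability tending to one.

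By the rule for ties, $\Pr(\hat z\ne z_n^K)\le\Pr(|\hat z|>K)+o(1)$. Likewise $M^K$ equals $M=(M_-^{(L)},M_-^{(U)})$ whenever $|M|\le K$. Letting $K\to\infty$ and using Theorem \ref{t2}(i), we obtain $(\hat z,S_n)\Rightarrow(M,S)$. Finally, $\sqrt n(\hat\lambda_n-\lambda_0)=-(2\Omega)^{-1}S_n+o_p(1)$ by \eqref{lin}, and $\varphi_L$, $\varphi_U$ and $S$ are independent.\qed

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small
Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. {\em Annals of Statistics} 21, 520--533.

Chigansky, P. and F. C. Klebaner (2012). Compound Poisson approximation for triangular arrays with application to threshold estimation. {\em Electronic Communications in Probability} 17. arXiv:1110.5381.

Chigansky, P. and Yu. A. Kutoyants (2013). Estimation in threshold autoregressive models with correlated innovations. {\em Annals of the Institute of Statistical Mathematics} 65. arXiv:1108.1536.

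Durrett, R. and S. I. Resnick (1978). Functional limit theorems for dependent variables. {\em Annals of Probability} 6, 829--846.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. {\em Annals of Probability} 14, 902--915.

Kallenberg, O. (2002). {\em Foundations of Modern Probability}, 2nd ed. New York: Springer.

Li, D. and S. Ling (2012). On the least squares estimation of multiple-regime threshold autoregressive models. {\em Journal of Econometrics} 167, 240--253.

Li, D., S. Ling and W. K. Li (2013). Asymptotic theory on the least squares estimation of threshold moving-average models. {\em Econometric Theory} 29, 482--516.

Li, D., S. Ling and J.-M. Zako\"ian (2015). Asymptotic inference in multiple-threshold double autoregressive models. {\em Journal of Econometrics} 189, 415--427.

Li, D., S. Ling and R. Zhang (2016). On a threshold double autoregressive model. {\em Journal of Business and Economic Statistics} 34, 68--80.

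Li, G., B. Guan, W. K. Li and P. L. H. Yu (2015). Hysteretic autoregressive time series models. {\em Biometrika} 102, 717--723.

Ling, S. (2004). Estimation and testing stationarity for double-autoregressive models. {\em Journal of the Royal Statistical Society, Series B} 66, 63--78.

Ling, S. (2007). A double AR($p$) model: structure and estimation. {\em Statistica Sinica} 17, 161--175.

Liu, Z. (2018). On buffered double autoregressive time series models. arXiv:1810.11746.

Rajchman, A. (1932). Zaostrzone prawo wielkich liczb. {\em Mathesis Polska} 6, 145--161.

Resnick, S. I. (1987). {\em Extreme Values, Regular Variation, and Point Processes}. New York: Springer.

Seijo, E. and B. Sen (2011). A continuous mapping theorem for the smallest argmax functional. {\em Electronic Journal of Statistics} 5, 421--439.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\em Annals of Mathematical Statistics} 20, 595--601.

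Yang, Y. and S. Ling (2017). Inference for heavy-tailed and multiple-threshold double autoregressive models. {\em Journal of Business and Economic Statistics} 35, 318--333.
\endgroup
\end{document}
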